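\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{\textsf{Robust Convex Polynomial Programs:\\ Nearly Optimal Computable Barriers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We construct a self-concordant barrier with parameter $n(d\log(4nm))^{O(1)}$ for every bounded, strictly feasible system of $m$ convex polynomial inequalities of degree at most $d$ in $n$ variables. SOS-convexity is not assumed, and for fixed $d$ the parameter is optimal in the worst case up to logarithmic factors. The same bound holds for bounded, strictly feasible polynomial matrix inequalities of order $m$ with negative semidefinite block Hessian. These include robust counterparts in which the coefficients of convex polynomials range over ellipsoids, or over polytopes with listed vertices, provided that the coefficients of the nonlinear polynomials stay nonnegative. Given a Slater point and a bounding ball, such problems are solved deterministically with $\sqrt n(d\log(4nm))^{O(1)}$ Newton steps per digit of accuracy. In the real-number model, each step has cost polynomial in the dense size of the matrix inequality.
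\end{abstract}

\section{Introduction}

Our starting point is the problem
\[
\begin{array}{crl}
(P_0) & \inf & f(x)\\
 & \mbox{s.t.} & g_i(x)\le 0,\ i=1,\ldots,m,
\end{array}
\]
in which $f,g_1,\ldots,g_m$ are convex polynomials of degree at most $d$ on $\R^n$. Interior-point methods need $O(\sqrt\vartheta)$ Newton steps per digit of accuracy once a self-concordant barrier with parameter $\vartheta$ is available \cite{NN}. Every convex body in $\R^n$ has a barrier with $\vartheta=O(n)$, and some bodies require $\vartheta\ge n$. However, the general constructions \cite{NN,BE} involve integration over the body or its polar.

Computable barriers with $\vartheta$ close to $n$ are known for constraints of low degree. Lee and Sidford \cite{LS} obtained $\vartheta=O(n\log^5m)$ for $m$ linear inequalities, answering a question of Nesterov and Nemirovskii. Song and Zhang \cite{SZ} recently carried that construction over to linear matrix inequalities. These include convex quadratic constraints, for which volumetric barriers had been studied in \cite{An}. In higher degree, even the logarithmic barrier fails: no positive multiple of $-\log(1-x^4)$ is self-concordant near $x=0$. The polynomial-time algorithm of Slot, Steurer and Wiedmer \cite{SSW} for minimizing a convex polynomial over a polyhedron uses the ellipsoid method.

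The usual way to apply interior-point methods to $(P_0)$ is to assume SOS-convexity and pass to an exact semidefinite programming (SDP) relaxation \cite{HN,La09}. Jeyakumar, Li and Vicente-P\'erez \cite{JLV} extended this approach to the robust counterpart \cite{BEN}
\[
\begin{array}{crl}
(P) & \inf & f(x)\\
 & \mbox{s.t.} & g_i^{(0)}(x)+\sum\limits_{r=1}^{q_i}v_i^{(r)}g_i^{(r)}(x)\le 0,\ \forall v_i\in\V_i,\ i=1,\ldots,m.
\end{array}
\]
Here $g_i^{(0)},\ldots,g_i^{(t_i)}$ are convex, the remaining $g_i^{(r)}$ are affine, and $\V_i\subset\R_+^{t_i}\times\R^{q_i-t_i}$. For SOS-convex data they obtained exact SDP relaxations under polytopic and restricted ellipsoidal uncertainty, extending the quadratic theory of \cite{GI}. They also showed that their relaxation can fail to be exact when the data are only convex. When it is exact, its standard barrier has parameter at least $\binom{n+d/2}{n}+m$, for even $d$.

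This leads to the following question. Does convexity alone yield a computable barrier for $(P)$ whose parameter is governed by the number of decision variables, rather than by the numbers of monomials, constraints and scenarios? We give a positive answer for a class of uncertainty sets that contains ellipsoids and polytopes with listed vertices. The answer has three parts.

\smallskip
I. Let $G$ be a symmetric matrix polynomial of order $s$ and degree at most $d$ whose block Hessian is negative semidefinite. If $\{x:G(x)\succeq0\}$ is bounded and strictly feasible, we construct a self-concordant barrier for it with parameter $n(d\log(4ns))^{O(1)}$ (Theorem \ref{thm:barrier}). The diagonal case covers convex polynomial inequalities. For $d\le2$ the set is a spectrahedron, which is the setting of \cite{SZ}, so the new content lies in higher degree.

\smallskip
II. The barrier is the partial minimum of an explicit function of $x$ and an $n\times n$ matrix. Given a Slater point and a bounding ball, we follow a central path by Newton steps on this explicit function, with no inner optimization. The number of steps per digit is $\sqrt n(d\log(4ns))^{O(1)}$. Each step takes a number of real operations polynomial in $s$ and $\binom{n+d}{d}$ (Theorem \ref{thm:newton}).

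\smallskip
III. For bounded, strictly feasible problems $(P)$, these results apply whenever each $\V_i$ is an ellipsoid, a polytope with listed vertices, or more generally the convex hull of a joint numerical range (Theorem \ref{thm:robust}). The number of constraints, the number of vertices and the dimensions of the ellipsoids enter the barrier parameter only through logarithms. The restricted ellipsoids of \cite{GI,JLV} are covered only after adding variables (Remark \ref{rem:scope}).

\smallskip
Several ingredients come from earlier work. Smoothing the volume of an inscribed ellipsoid, and discarding exponentially small weights, are ideas of \cite{LS}; Lewis weights were used to precondition convex quartics in \cite{DN}. Gaussian averaging with a log-determinant term is familiar from variational inference \cite{CB}. Our matrix $\M$ is a regularized first-order localizing matrix of the kind used in \cite{La11}. Univariate inequalities were applied to Hessians of convex polynomials in \cite{ACZ}. What makes the construction work in higher degree is that slope and curvature are measured by one localizing matrix, which depends monotonically on $G$.

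\medskip
\noindent Section 2 constructs the barrier, Section 3 analyzes Newton's method, and Section 4 treats polytopic and ellipsoidal uncertainty.

\section{Barriers for Polynomial Matrix Inequalities}

We first fix notation. The space of symmetric $s\times s$ matrices is $S^s$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $M[y]=y^TMy$ for a symmetric matrix $M$. Directional derivatives are written $DG(x)[a]$, $D^2G(x)[a,b]$, and so on.

\begin{definition}[{\bf Completely concave matrix polynomial}]
A polynomial map $G:\R^n\to S^s$ is completely concave if the $ns\times ns$ block matrix $(\partial_i\partial_jG(x))_{i,j}$ is negative semidefinite for every $x\in\R^n$.
\end{definition}

Such a map is concave in the semidefinite order, and for $s=1$ the two notions coincide. The class is closed under direct sums, congruences and affine changes of variables. It contains every map
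\begin{equation}\label{eq:sep}
G(x)=A_0+\sum_jx_jA_j-\sum_rg_r(x)U_r,\qquad U_r\succeq0,\quad g_r\mbox{ a convex polynomial},
\end{equation}
because the block Hessian of this map is $-\sum_r\nabla^2g_r\otimes U_r$.

\begin{definition}[{\bf Self-concordant barrier} \cite{NN}]
Let $X$ be a convex body. A convex $C^3$ function $F$ on $\intr X$ is a self-concordant barrier with parameter $\vartheta$ if it tends to $+\infty$ at $\partial X$ and, for all $x\in\intr X$ and all $e$,
\[
|D^3F(x)[e,e,e]|\le2\big(D^2F(x)[e,e]\big)^{3/2},\qquad \big(DF(x)[e]\big)^2\le\vartheta\,D^2F(x)[e,e].
\]
\end{definition}

In Sections 2 and 3, $G$ is completely concave of degree at most $d$, where $d\ge1$. We assume that $X=\{x:G(x)\succeq0\}$ is bounded and that $G\succ0$ at some point. Then $\intr X=\{x:G(x)\succ0\}$. Put
\[
\ell=2d\log(4ns),\qquad p=\ell^{C_0},\qquad \delta=e^{-p/4}.
\]
The symbol $\kappa_0$ stands for a quantity $\ell^C$, and $\kappa$ for a quantity $p^C$. Here $C$ is an absolute constant that may change from line to line and \emph{does not depend on $C_0$}. We take the absolute constant $C_0$ so large that
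\begin{equation}\label{eq:const}
256\kappa_0\le p,\qquad \kappa(n+1)s\,e^{-p/2}\le\delta\le1/\kappa
\end{equation}
for the finitely many values of $\kappa_0$ and $\kappa$ that occur.

\begin{lemma}[{\bf Markov's inequality}]\label{lem:markov}
For a univariate polynomial $\varphi(\tau)$ of degree at most $d$, and the supremum norm on $[0,1]$,
\[
\|\varphi'\|_\infty\le2d^2\|\varphi\|_\infty,\qquad \|\varphi\|_\infty\le\kappa_0\|\tau\varphi\|_\infty,\qquad \|\varphi\|_\infty\le\kappa_0\int_0^1\tau^2|\varphi|\,d\tau .
\]
\end{lemma}

\begin{proof}
The first inequality is classical. Applying it to $\tau\varphi$ and using the mean value theorem gives the second. For the third, apply the first to the primitive of $\tau^2\varphi$ that vanishes at $0$, and then use the second twice.
\end{proof}

From now on, $\gamma$ is a standard Gaussian vector in $\R^n$.

\begin{lemma}[{\bf Gaussian averages of nonnegative polynomials}]\label{lem:gauss}
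Let $\pi\ge0$ be a polynomial on $\R^n$ of degree at most $k$, where $k\ge1$. For $h\in\R^n$ and $K\in S^n$,
\[
\big|\E\,D\pi(\gamma)[h+K\gamma]\big|\le9k\,(|h|^2+\|K\|_F^2)^{1/2}\,\E\,\pi(\gamma).
\]
\end{lemma}

\begin{proof}
Integration by parts turns the left side into $|\E\,\pi\chi|$, where $\chi=h^T\gamma+\gamma^TK\gamma-\tr K$ and $\|\chi\|_2^2=|h|^2+2\|K\|_F^2$. Hypercontractivity \cite[Theorem 5.10]{Ja} states that $\|\varphi\|_q\le(q-1)^{j/2}\|\varphi\|_2$ for $q\ge2$ and polynomials $\varphi$ of degree at most $j$. Together with $\|\pi\|_2\le\|\pi\|_1^{1/3}\|\pi\|_4^{2/3}$, it gives $\|\pi\|_2\le3^k\|\pi\|_1$. By H\"older's inequality,
\[
|\E\,\pi\chi|\le\|\chi\|_{2k}\,\|\pi\|_1^{1-1/k}\|\pi\|_2^{1/k}\le6k\|\chi\|_2\|\pi\|_1.\qedhere
\]
\end{proof}

We now define the barrier. Let $\zeta=(1,\gamma/4)\in\R^{n+1}$ and $\Omega=\zeta\zeta^T+\frac1{16}I_{n+1}$. For a polynomial map $P:\R^n\to S^s$, set
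\[
\M_\tau(P)=\E\,[\Omega\otimes P(\tau\gamma)],\qquad \M(P)=\int_0^1\M_\tau(P)\,d\tau .
\]
If $P\succeq0$ everywhere and $\deg P\le d$, then Lemma \ref{lem:markov} gives, for $0\le\tau\le1$,
\begin{equation}\label{eq:radial}
\tfrac1{16}I\otimes\E\,P(\tau\gamma)\preceq\M_\tau(P)\preceq\kappa_0\int_0^1\sigma^2\M_\sigma(P)\,d\sigma\preceq\kappa_0\M(P).
\end{equation}
For $x\in\intr X$ and an invertible $n\times n$ matrix $L$, define
\[
\Theta(x,L)=\tr\exp\Big(\big(I_{n+1}\otimes G(x)\big)^{-1}\M\big(G(x)-G(x+L\,\cdot)\big)-pI\Big).
\]
Rotation invariance of $\gamma$ shows that $\Theta$ depends on $L$ only through $LL^T$. For $\mu\ge0$ and $\Sigma\succ0$, put
\[
\F_\mu(x,\Sigma)=\Theta(x,\Sigma^{1/2})-\tfrac12\log\det\Sigma+\tfrac\mu2(|x|^2+\tr\Sigma),\qquad F_\mu(x)=\inf_{\Sigma\succ0}\F_\mu(x,\Sigma).
\]
Positive values of $\mu$ are needed only in Section 3.

\begin{theorem}[{\bf Barrier with nearly linear parameter}]\label{thm:barrier}
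There are absolute constants $C_0,C_1$ with the following property. Let $G:\R^n\to S^s$ be completely concave, of degree at most $d$, and positive definite at some point. Suppose that $X=\{x:G(x)\succeq0\}$ is bounded. Then the infimum defining $F_\mu(x)$ is attained at a unique matrix $\Sigma_\mu(x)$, and $p^{C_1}F_0$ is a self-concordant barrier for $X$ with parameter
\[
np^{2C_1}=n(d\log(4ns))^{O(1)}.
\]
\end{theorem}

The proof occupies the rest of this section.

\subsection*{Local coordinates and weights}

Fix $(x,L)$ and put
\[
Y(\xi)=I-G(x)^{-1/2}G(x+L\xi)G(x)^{-1/2},\qquad H(\xi)=D^2Y(\xi).
\]
Then $Y(0)=0$ and $-Y$ is completely concave. Write
\[
V_\tau=\M_\tau(Y),\qquad V=\M(Y),\qquad \Lambda=\lambda_{\max}(V),\qquad \bar Y=\int_0^1\E\,Y(\tau\gamma)\,d\tau .
\]
For $K\in S^n$, let $\hat K=\diag(0,K)\otimes I_s$ and
\[
B_K=\M\big(DY(\xi)[K\xi]\big),\qquad N_K=\int_0^1\tau^2\M_\tau\Big(\sum_{i,j}K_{ij}\partial_i\partial_jY\Big)d\tau .
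\]
Convexity of $Y$ implies that $N_K\succeq0$ when $K\succeq0$.

\begin{lemma}[{\bf Size and dilation of the localizing matrix}]\label{lem:size}\
\begin{enumerate}
\item[{\rm(i)}] $\|V\|\le\Lambda$, $0\preceq\bar Y\preceq\Lambda I$, and $\|V_\tau'\|+\|V_\tau''\|\le\kappa_0\Lambda$ for $0\le\tau\le1$, where primes denote derivatives in $\tau$.
\item[{\rm(ii)}] $\|DY(0)[h]\|\le\kappa_0\Lambda|h|$, and $x+Lh\in X$ whenever $|h|\le1/(\kappa_0(1+\Lambda))$.
\item[{\rm(iii)}] $\|N_K\|+\|B_K\|\le\kappa_0\Lambda\|K\|$, and
\begin{equation}\label{eq:dil}
B_K=N_K+\hat KV+V\hat K-\tfrac14(I\otimes\bar Y)\hat K .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity gives $Y(\xi)+Y(-\xi)\succeq0$. Hence $\bar Y\succeq0$ and $V_\tau+V_{-\tau}\succeq0$. The first diagonal block of $V$ is $\frac{17}{16}\bar Y$, so $\bar Y\preceq\Lambda I$. We have $V_{-\tau}=JV_\tau J$ with $J=\diag(1,-I_n)\otimes I_s$, so $V\succeq-JVJ\succeq-\Lambda I$.

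The integral of $V_\tau+V_{-\tau}$ over $[0,1]$ is at most $2\Lambda I$. By Lemma \ref{lem:markov}, its second derivative is at most $\kappa_0\Lambda I$ on $[0,1]$. Both summands are convex in $\tau$, so $0\preceq V_\tau''\preceq\kappa_0\Lambda I$. Since $V_0=0$, it follows that $\|V-\frac12V_0'\|\le\kappa_0\Lambda$. This bounds $V_0'$, and then $V_\tau'$.

(ii) The $(0,j)$ block of $V_0'$ is $\frac14\partial_jY(0)$, which proves the first claim. For unit vectors $e\in\R^n$ and $b\in\R^s$, let $\varphi(t)=b^TY(te)b$. Jensen's inequality, conditional on $e^T\gamma$, gives
\[
\int_0^1\E\,\varphi(\tau e^T\gamma)\,d\tau\le\bar Y[b]\le\Lambda .
\]
The function $\varphi(t)+\varphi(-t)$ is nonnegative and nondecreasing in $|t|$. For $\tau$ uniform on $[0,1]$, the event $|\tau e^T\gamma|\ge\frac14$ has probability at least $\frac14$. Thus $\varphi(\frac14)+\varphi(-\frac14)\le8\Lambda$. Also $\varphi(-\frac14)\ge-\frac14\varphi'(0)\ge-\kappa_0\Lambda$. By convexity, $\varphi(t)\le\kappa_0\Lambda t$ on $[0,\frac14]$. Hence $Y(h)\preceq I$ on the stated ball.

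(iii) By linearity, it suffices to prove \eqref{eq:dil} for $K=hh^T$. Put $\hat h=(0,h)$. The derivative of $\zeta$ along $h$ is $\hat h/4$, and $h^T\gamma=4\hat h^T\zeta$. Gaussian integration by parts gives
\[
B_K=N_K+\int_0^1\frac\tau4\,\E\big[(\hat h\zeta^T+\zeta\hat h^T)\otimes DY(\tau\gamma)[h]\big]d\tau
\]
and
\begin{equation}\label{eq:ibp}
\frac\tau4\,\E\big[\zeta^T\otimes DY(\tau\gamma)[h]\big]=\E\big[\hat h^T(\Omega-\tfrac18I)\otimes Y(\tau\gamma)\big].
\end{equation}
These two formulas prove \eqref{eq:dil}. Since $B_I=\int_0^1\tau V_\tau'\,d\tau$, part (i) and \eqref{eq:dil} give $\|N_I\|\le\kappa_0\Lambda$. Finally, $\pm N_K\preceq\|K\|N_I$, and \eqref{eq:dil} bounds $B_K$.
\end{proof}

Let $W=e^{V-pI}$. Choose an orthonormal eigenbasis $y^a$ of $V$, with eigenvalues $\lambda_a$, and put $w_a=e^{\lambda_a-p}$. We call the index $a$ \emph{heavy} if $\lambda_a\ge p/2$ and \emph{light} otherwise. By \eqref{eq:const}, the light indices have total weight at most $\delta/\kappa$.

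For $y=(y_0,\ldots,y_n)\in(\R^s)^{n+1}$ and $h\in\R^n$, write $y_h=\sum_{j\ge1}h_jy_j$. Define $R,R_1,R_2\in S^n$ by
\[
\tr(RK)=\tr(WB_K),\qquad \tr(R_1K)=\tr(WN_K),\qquad R_2[h]=\sum_aw_a|y^a_h|^2 .
\]
Then $R_1,R_2\succeq0$, and $\tr(RK)$ is the derivative of $\Theta(x,L(I+tK))$ at $t=0$. \emph{In Lemmas \ref{lem:weights}--\ref{lem:theta} we assume that $R\preceq\frac32I$.}

\begin{lemma}[{\bf Bounds on the weights}]\label{lem:weights}
We have $\Lambda\le2p$, $\tr W\le2n$ and
\begin{equation}\label{eq:R}
R_1+\tfrac p2R_2-\delta I\preceq R\preceq R_1+4pR_2 .
\end{equation}
In particular, $R\succeq-\delta I$, $R_1\preceq2I$ and $R_2\preceq\frac4pI$.
\end{lemma}

\begin{proof}
Convexity gives $DY(\xi)[\xi]\succeq Y(\xi)$, so $\sum_a\lambda_aw_a\le\tr R\le\frac32n$. Each term is at least $-e^{-p}$, so the positive terms sum to at most $2n$. The first two claims follow. By \eqref{eq:dil},
\[
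R[h]=R_1[h]+\sum_aw_a\big(2\lambda_aI-\tfrac14\bar Y\big)[y^a_h].
\]
The matrix in parentheses lies between $-\frac92pI$ and $4pI$, and it is at least $\frac p2I$ when $a$ is heavy. This gives \eqref{eq:R}.
\end{proof}

\subsection*{Variation of the center and the covariance}

Fix $h\in\R^n$ and $K\in S^n$, and consider the line $(x+tLh,\,L(I+tK))$. Put
\begin{gather*}
u(\xi)=h+K\xi,\qquad P(\xi)=H(\xi)[u(\xi),u(\xi)],\qquad A=I_{n+1}\otimes DY(0)[h],\\
B=\M\big(DY[u]-DY(0)[h]\big),\qquad \En(h,K)=\tr\big(W\M(P)\big).
\end{gather*}
The function $\En$ is a positive semidefinite quadratic form in $(h,K)$. We also use the norms
\begin{gather*}
\|M\|_W=\max\{\|W^{1/2}M\|_F,\|MW^{1/2}\|_F\},\\
r^2=|h|^2+\|K\|_F^2,\qquad \bar r^2=r^2+\|A\|_W^2 .
\end{gather*}
If $M$ is symmetric, then $\|M\|_W^2=\sum_aw_a|My^a|^2$.

\begin{lemma}[{\bf Curvature in the covariance directions}]\label{lem:dec}
We have $\En(0,K)\le\kappa_0\|K\|_F^2$. Moreover,
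\begin{equation}\label{eq:E}
\En(h,0)\le\kappa_0\big(\En(h,K)+\|K\|_F^2\big),\qquad \En(h,K)+\|\M(P)\|\le\kappa r^2 .
\end{equation}
\end{lemma}

\begin{proof}
First let $K=\Pi$ be an orthogonal projection. The matrix polynomial $V(t)=\M\big(Y(\xi+(t-1)\Pi\xi)\big)$ is convex and satisfies $V'(1)=B_\Pi$. Reflecting $\gamma$ shows that $V(-t)=UV(t)U$, where $U=I-2\hat\Pi$. By Lemma \ref{lem:markov},
\[
\M(H[\Pi\xi,\Pi\xi])=V''(1)\preceq\kappa_0\int_{-1}^1V''(t)\,dt=\kappa_0(B_\Pi+UB_\Pi U).
\]
The norm of this matrix is at most $\kappa_0p$. Decompose $y=y'+y''$ with $y''=\hat\Pi y$. Then $B_\Pi[y']=N_\Pi[y']$ by \eqref{eq:dil}. Since $N_\Pi\succeq0$,
\[
(B_\Pi+UB_\Pi U)[y]=2N_\Pi[y']+2B_\Pi[y'']\le4N_\Pi[y]+\kappa_0p|y''|^2 .
\]
Summing over the eigenvectors with their weights and using Lemma \ref{lem:weights}, we obtain
\[
\En(0,\Pi)\le\kappa_0\big(\tr(R_1\Pi)+p\tr(R_2\Pi)\big)\le\kappa_0\operatorname{rank}\Pi .
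\]

Now let $K\succeq0$ have eigenvalues $k_1\ge\cdots\ge k_n$, and set $k_{n+1}=0$. Then $K=\sum_j(k_j-k_{j+1})\Pi_j$, where $\Pi_j$ is a projection of rank $j$. The triangle inequality gives
\[
\En(0,K)^{1/2}\le\kappa_0\sum_j(k_j-k_{j+1})\sqrt j\le\kappa_0\sum_j\frac{k_j}{\sqrt j}\le\kappa_0\sqrt{1+\log n}\,\|K\|_F .
\]
The same decomposition gives $\|\M(H[K\xi,K\xi])\|\le\kappa\|K\|^2$. For general $K$, split it into its positive and negative parts. This proves the first claim, and the first inequality of \eqref{eq:E} follows from it.

Finally, \eqref{eq:radial} gives $\M(H[h,h])\preceq\kappa_0N_{hh^T}$. Hence $\En(h,0)\le\kappa_0R_1[h]\le2\kappa_0|h|^2$ and $\|\M(H[h,h])\|\le\kappa|h|^2$. Since $P\preceq2H[h,h]+2H[K\xi,K\xi]$, the second inequality of \eqref{eq:E} follows.
\end{proof}

The next lemma is the only place where complete concavity, rather than ordinary matrix concavity, is used.

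\begin{lemma}[{\bf First variation}]\label{lem:first}
We have $\|A\|+\|B\|\le\kappa r$ and
\begin{align}
\|B\|_W^2&\le\kappa_0p\,\big(\En(h,K)+\|K\|_F^2\big),\label{eq:B}\\
R[h]&\le\kappa_0\big(\En(h,K)+\|K\|_F^2+\|A\|_W^2\big)+\delta|h|^2.\label{eq:Rh}
\end{align}
\end{lemma}

\begin{proof}
We use the Cauchy--Schwarz inequality in the following form, with symmetric blocks:
\begin{equation}\label{eq:CS}
\begin{pmatrix}M_1&M_2\\M_2&M_3\end{pmatrix}\succeq0\quad\Longrightarrow\quad|M_2y|^2\le\|M_3\|\,M_1[y].
\end{equation}
Diagonalizing $K$ shows that \eqref{eq:CS} applies to $(N_{K^2},N_K,N_I)$. Therefore $\|N_K\|_W^2\le\kappa_0p\tr(R_1K^2)$. The sum of the other three terms in \eqref{eq:dil} maps $y^a$ to a vector of length at most $5p|\hat Ky^a|$. By Lemma \ref{lem:weights},
\[
\|B_K\|_W^2\le\kappa_0p\tr(R_1K^2)+50p^2\tr(R_2K^2)\le\kappa_0p\|K\|_F^2 .
\]

Next, let $C_\tau=\M_\tau(DY[h]-DY(0)[h])$, so that $B=B_K+\int_0^1C_\tau\,d\tau$. Complete concavity gives
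\[
\begin{pmatrix}H(\tau\gamma)[h,h]&H(\tau\gamma)[h,\gamma]\\H(\tau\gamma)[h,\gamma]&H(\tau\gamma)[\gamma,\gamma]\end{pmatrix}\succeq0 .
\]
Tensor each block with $\Omega$ and take expectations. This shows that \eqref{eq:CS} applies to $(\M_\tau(H[h,h]),C_\tau',V_\tau'')$. Since $C_\tau$ vanishes at $\tau=0$, Lemma \ref{lem:size}(i) and \eqref{eq:radial} yield
\begin{equation}\label{eq:C}
|C_\tau y|^2\le\kappa_0p\,\M(H[h,h])[y],\qquad0\le\tau\le1 .
\end{equation}
Together with \eqref{eq:E} and Lemma \ref{lem:size}, this proves \eqref{eq:B} and the operator norm bound.

Inequality \eqref{eq:C} remains true if $\Omega$ is replaced by $\zeta\zeta^T$ in the definition of $C_\tau$, because this only decreases the two diagonal blocks. Integrate \eqref{eq:ibp} in $\tau$ and apply it to $y^a$. The result is
\[
(\lambda_aI-\tfrac18\bar Y)y_h^a=\tfrac18DY(0)[h]\,y_0^a+e_a,\qquad |e_a|^2\le\kappa_0p\,\M(H[h,h])[y^a].
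\]
For heavy $a$, the matrix on the left is at least $\frac p4I$. Summing with weights, and adding the contribution of the light indices, gives
\[
4pR_2[h]\le\kappa_0\big(\En(h,0)+\|A\|_W^2\big)+\delta|h|^2 .
\]
Also $R_1[h]\le\En(h,0)$. Now \eqref{eq:Rh} follows from \eqref{eq:R} and \eqref{eq:E}.
\end{proof}

\begin{lemma}[{\bf Third variation}]\label{lem:third}
We have
\begin{gather*}
\pm D^3Y(0)[h,h,h]\preceq\kappa|h|\int_0^1\E\,H(\tau\gamma)[h,h]\,d\tau,\\
\big|\tr\big(W\M(D^3Y[u,u,u])\big)\big|\le\kappa r^3 .
\end{gather*}
\end{lemma}

\begin{proof}
For $b\in\R^s$, let $\pi(\xi)=b^TH(\xi)[h,h]b\ge0$. By Lemmas \ref{lem:gauss} and \ref{lem:markov},
\[
|\tau\,\E\,D\pi(\tau\gamma)[h]|\le\kappa|h|\int_0^1\E\,\pi(\sigma\gamma)\,d\sigma,\qquad0\le\tau\le1 .
\]
Lemma \ref{lem:markov} allows us to remove the factor $\tau$. Setting $\tau=0$ then gives the first claim.

For the second claim, write $D^3Y[u,u,u]=DP[u]-2H[u,Ku]$. By Cauchy--Schwarz and \eqref{eq:E},
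\[
|\tr(W\M(H[u,Ku]))|\le\En(h,K)^{1/2}\En(Kh,K^2)^{1/2}\le\kappa r^3 .
\]
Fix $y$ and $\tau\in[0,1]$. Differentiate the nonnegative polynomial $(\Omega\otimes P(\tau\gamma))[y]$ with respect to $\gamma$, in the direction $h+\tau K\gamma$. The derivative is
\[
\tau\big(\Omega\otimes DP(\tau\gamma)[u(\tau\gamma)]\big)[y]+2\tilde y^T\big(\zeta\zeta^T\otimes P(\tau\gamma)\big)y,
\]
where $\tilde y=(y_h/4,0,\ldots,0)+\tau\hat Ky$. Lemma \ref{lem:gauss}, Cauchy--Schwarz and \eqref{eq:radial} give
\[
\tau\,|\M_\tau(DP[u])[y]|\le\kappa r\,\M(P)[y]+\kappa\|\M(P)\|^{1/2}\big(\M(P)[y]\big)^{1/2}|\tilde y| .
\]
Take $y=y^a$ and sum with weights. We have $\sum_aw_a|\tilde y^a|^2\le R_2[h]+\tr(R_2K^2)\le r^2$, so \eqref{eq:E} gives $\tau|\tr(W\M_\tau(DP[u]))|\le\kappa r^3$. Remove the factor $\tau$ as before, and integrate.
\end{proof}

\begin{lemma}[{\bf Derivatives of the potential}]\label{lem:theta}
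The function $\psi(t)=\Theta(x+tLh,L(I+tK))$ satisfies
\begin{gather}
|\psi'(0)|\le\kappa\sqrt n\,\bar r,\qquad|\psi''(0)|\le\kappa\bar r^2,\qquad|\psi'''(0)|\le\kappa\bar r^3,\label{eq:upper}\\
\psi''(0)\ge\kappa^{-1}\big(R[h]+\|A\|_W^2\big)-\tfrac18\|K\|_F^2-3\delta|h|^2.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
We have $\psi(t)=\tr e^{T(t)-pI}$, where
\[
\big(I-I\otimes Y(th)\big)T(t)=Z(t),\qquad Z(t)=\M\big(Y(\xi+tu(\xi))-Y(th)\big).
\]
Let $A_2=I\otimes P(0)$ and $A_3=I\otimes D^3Y(0)[h,h,h]$. At $t=0$,
\begin{gather*}
T=V,\qquad T'=B+AV,\qquad T''=Z''+2AT'+A_2V,\\
T'''=Z'''+3AT''+3A_2T'+A_3V,\\
Z''=\M(P)-\E\Omega\otimes P(0),\qquad Z'''=\M(D^3Y[u,u,u])-\E\Omega\otimes D^3Y(0)[h,h,h].
\end{gather*}
Note that $0\preceq\E\Omega\preceq2I$. By \eqref{eq:radial} with $\tau=0$, also $0\preceq A_2\preceq\kappa\M(H[h,h])$. Duhamel's formula gives
\begin{align*}
\psi'&=\tr(WT'),\\
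\psi''&=\tr(WT'')+\int_0^1\tr(W^\sigma T'W^{1-\sigma}T')\,d\sigma,\\
\psi'''&=\tr(WT''')+3\int_0^1\tr(W^\sigma T'W^{1-\sigma}T'')\,d\sigma+2\int\tr(W^{\sigma_1}T'W^{\sigma_2}T'W^{\sigma_3}T')\,d\sigma_1d\sigma_2 ,
\end{align*}
where the last integral is over $\sigma_i\ge0$, $\sigma_1+\sigma_2+\sigma_3=1$.

\smallskip
[Upper bounds.] By \eqref{eq:E} and Lemma \ref{lem:first}, $\|T'\|\le\kappa r$ and $\|T'\|_W\le\kappa\bar r$. For $M\succeq0$ we have $\|M\|_W^2\le\|M\|\tr(WM)$. Thus $\|A_2\|_W+\|Z''\|_W\le\kappa r^2$ and $\|T''\|_W\le\kappa r\bar r$.

Expanding in the eigenbasis of $W$ shows that
\[
|\tr(W^\sigma M_1W^{1-\sigma}M_2)|\le\|M_1\|_W\|M_2\|_W,\qquad0\le\sigma\le1 .
\]
The triple trace is at most $\|T'\|\,\|T'\|_W^2$ in modulus. Indeed, this follows from Cauchy--Schwarz for complex exponents whose real parts form a vertex of the simplex. Two applications of the three-lines theorem extend it to the whole simplex.

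Lemma \ref{lem:third}, the first inequality of \eqref{eq:radial}, and \eqref{eq:E} give $|\tr(WZ''')|+|\tr(WA_3V)|\le\kappa r^3$. Similarly, $|\tr(WZ'')|+|\tr(WA_2V)|\le\kappa r^2$. Finally, $|\psi'|\le(\tr W)^{1/2}\|T'\|_W$. These estimates prove \eqref{eq:upper}.

\smallskip
[Lower bound.] Write $A_{ab}$ and $B_{ab}$ for matrix entries in the basis $y^a$. The formula for $\psi''$ becomes
\[
\psi''=\tr\big(W(Z''+A_2V)\big)+\sum_{a,b}\frac{w_a(B_{ab}+\lambda_aA_{ab})^2-w_b(B_{ab}+\lambda_bA_{ab})^2}{\lambda_a-\lambda_b},
\]
with a derivative in place of the quotient when $\lambda_a=\lambda_b$. The first term is at least
\[
\En(h,K)+\sum_aw_a(\lambda_a-2)A_2[y^a]\ge\En(h,K)-\delta|h|^2 .
\]
The $(a,b)$ summand is the average, over $\lambda$ between $\lambda_a$ and $\lambda_b$, of
\[
e^{\lambda-p}\big[(B_{ab}+(\lambda+1)A_{ab})^2-A_{ab}^2\big].
\]
The bracket is always at least $-A_{ab}^2$. For $\lambda\ge p/2$ it is at least $A_{ab}^2-16p^{-2}B_{ab}^2$, because
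\[
(\lambda+1)^2A_{ab}^2\le2(B_{ab}+(\lambda+1)A_{ab})^2+2B_{ab}^2 .
\]
Since $|\lambda_a-\lambda_b|\le4p$, the average of $e^{\lambda-p}$ lies between $(w_a+w_b)/(10p)$ and $(w_a+w_b)/2$. Hence the double sum is at least
\[
\frac1{5p}\|A\|_W^2-\frac{16}{p^2}\|B\|_W^2-2e^{-p/2}\|A\|_F^2 .
\]
By Lemma \ref{lem:size}(ii), $2e^{-p/2}\|A\|_F^2\le\delta|h|^2$. Estimate \eqref{eq:B} costs only one power of $p$, and $p\ge256\kappa_0$. Therefore
\[
\psi''\ge\tfrac12\En(h,K)+\frac1{5p}\|A\|_W^2-\tfrac1{16}\|K\|_F^2-2\delta|h|^2 .
\]
Combining this with \eqref{eq:Rh} proves \eqref{eq:lower}.
\end{proof}

\subsection*{Self-concordance}

For a point $z=(x,\Sigma)$, take $L=\Sigma^{1/2}$ and write a direction as $\Delta=(Lh,2LKL)$. Then
\begin{equation}\label{eq:stat}
D\F_\mu(z)[(0,2LKL)]=\tr\big((R+\mu\Sigma-I)K\big).
\end{equation}
We say that $z$ is \emph{$\mu$-balanced} if $\|R+\mu\Sigma-I\|<\frac12$. In that case $R\preceq\frac32I$, so Lemmas \ref{lem:weights}--\ref{lem:theta} apply, and $\mu\Sigma\preceq2I$.

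\begin{lemma}[{\bf Self-concordance at balanced points}]\label{lem:bal}
At a $\mu$-balanced point, the quadratic form $\|\Delta\|_z^2=D^2\F_\mu(z)[\Delta,\Delta]$ is positive definite, and
\begin{gather}
|D^3\F_\mu(z)[\Delta,\Delta,\Delta]|\le\kappa\|\Delta\|_z^3,\qquad|D\F_0(z)[\Delta]|\le\kappa\sqrt n\,\|\Delta\|_z,\label{eq:sc}\\
r+\|A\|\le\kappa\|\Delta\|_z,\qquad\|\Delta\|_z\le\kappa\|K\|_F\ \mbox{ if }h=0.\label{eq:norms}
\end{gather}
\end{lemma}

\begin{proof}
The line $z+t\Delta$ corresponds to the curve $(x+tLh,\,L(I+2tK)^{1/2})$. The first three derivatives of $(I+2tK)^{1/2}$ at $0$ are $K$, $-K^2$ and $3K^3$. Along this curve, $\Theta$ therefore has second derivative $\psi''-\tr(RK^2)$ and third derivative
\[
\psi'''-3\Psi\big((h,K),(0,K^2)\big)+3\tr(RK^3).
\]
Here $\Psi$ is the bilinear form associated with $\psi''$. By \eqref{eq:upper} and polarization, the third derivative is at most $\kappa\bar r^3$ in modulus.

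The derivatives of $-\frac12\log\det\Sigma$ are $-\tr K$, $2\|K\|_F^2$ and $-8\tr K^3$. Using \eqref{eq:lower} and $R+\mu\Sigma\succeq\frac12I$, we find
\[
\|\Delta\|_z^2\ge\kappa^{-1}\big(R[h]+\|A\|_W^2\big)+\mu\Sigma[h]+\tfrac38\|K\|_F^2-3\delta|h|^2\ge\frac{\bar r^2}{4\kappa}.
\]
Also $\|\Delta\|_z^2\le\kappa\bar r^2$ by \eqref{eq:upper}. All the assertions now follow from \eqref{eq:upper} and Lemma \ref{lem:first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Fix $x\in\intr X$. The matrix $V$ is convex in $L$, and $\tr\exp$ is convex and monotone. Hence $\F_\mu(x,L^2)$ is strictly convex in $L\succ0$. By Lemma \ref{lem:size}(ii), $\|L\|\le\kappa_0(1+\Lambda)\operatorname{diam}X$, so $\Theta$ grows at least exponentially with $\|L\|$. Consequently $\F_\mu(x,\cdot)$ has exactly one critical point $\Sigma_\mu(x)$, and this point is its minimizer.

By \eqref{eq:stat}, the point $z(x)=(x,\Sigma_\mu(x))$ is $\mu$-balanced. It depends smoothly on $x$ by the implicit function theorem. Put $\Delta=Dz(x)[e]$. Both $D\F_\mu$ and $D^2\F_\mu[\Delta,\cdot]$ vanish on $\{0\}\times S^n$, and this subspace contains $D^2z(x)[e,e]$. The chain rule gives
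\begin{equation}\label{eq:env}
D^kF_\mu(x)[e,\ldots,e]=D^k\F_\mu(z(x))[\Delta,\ldots,\Delta],\qquad k=1,2,3 .
\end{equation}
With $\kappa$ as in \eqref{eq:sc}, the function $\kappa^2F_0$ is therefore convex and satisfies both barrier inequalities with $\vartheta=\kappa^4n$.

It remains to check the boundary behavior. Let $L=\Sigma_0(x)^{1/2}$. Since $\Lambda\le2p$, Lemma \ref{lem:size}(ii) shows that the smallest eigenvalue of $L$ is at most $\kappa\operatorname{dist}(x,\partial X)$, and that $\|L\|\le\kappa\operatorname{diam}X$. Thus $F_0(x)\ge-\log\det L\to+\infty$ as $x\to\partial X$.
\end{proof}

\section{Newton Steps \& Computation of the Barrier}

We work in the real-number model, with exponentials and symmetric eigenvalue decompositions available at polynomial cost. To form $V$, one expands $Y$ in monomials and substitutes their Gaussian moments, which are products of double factorials. The formulas in the proofs of Lemmas \ref{lem:theta} and \ref{lem:bal} then give the gradient and Hessian of $\F_\mu$. A Newton step in $(x,\Sigma)$ therefore takes a number of operations polynomial in $s$ and $\binom{n+d}{d}$.

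For $x\in\intr X$, let $\Gamma(x)\ge1$ be the sum of the operator norms of the coefficients of $\xi\mapsto G(x)^{-1/2}G(x+\xi)G(x)^{-1/2}$.

\begin{theorem}[{\bf Path following with explicit Newton steps}]\label{thm:newton}
In the setting of Theorem \ref{thm:barrier}, suppose that $X$ lies in the unit ball, and let $0<\varepsilon\le\frac12$.
\begin{enumerate}
\item[{\rm(i)}] If $G(0)\succ0$ and $|c|\le1$, then a point $x\in\intr X$ with $c^Tx\le\min_{x'\in X}c^Tx'+\varepsilon$ can be found deterministically in $\sqrt n\,\ell^{O(1)}\log(\Gamma(0)/\varepsilon)$ Newton steps.
\item[{\rm(ii)}] For a given $x\in\intr X$, a matrix between $(1-\varepsilon)\Sigma_0(x)$ and $(1+\varepsilon)\Sigma_0(x)$ can be found deterministically in $\sqrt n\,\ell^{O(1)}\log(\Gamma(x)/\varepsilon)$ Newton steps.
\end{enumerate}
\end{theorem}

Part (ii) makes the barrier computable. At $(x,\Sigma_0(x))$, the value and gradient of $F_0$ are the value and $x$-gradient of $\F_0$, and its Hessian is a Schur complement of $D^2\F_0$.

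\begin{proof}
Fix a value $\kappa\ge1$ for which Lemma \ref{lem:bal} holds, and put $\beta=1/(200\kappa)$. For $\eta>0$, let
\[
\Phi_\eta(z)=\F_{1/\eta}(z)+\eta c^Tx .
\]
At a $1/\eta$-balanced point, let $\nu(z)=\|D\Phi_\eta(z)\|_z^*$ be the Newton decrement. Call such a point \emph{$\eta$-central} if $\nu(z)\le\beta$. By \eqref{eq:stat} and \eqref{eq:norms},
\begin{equation}\label{eq:cent}
\|R+\Sigma/\eta-I\|_F\le\kappa\,\nu(z).
\end{equation}

\smallskip
[One Newton step.] Let $z$ be central, with decrement $\nu$ and Newton direction $\Delta$. Consider the initial part of the segment $z_t=z+t\Delta$, $0\le t\le1$, on which the points are balanced. The norm of a symmetric trilinear form is attained on the diagonal \cite[Appendix 1]{NN}. So \eqref{eq:sc} gives
\[
\Big|\frac d{dt}\log\|b\|_{z_t}^2\Big|\le\kappa\|\Delta\|_{z_t}\qquad\mbox{for all }b\ne0 .
\]
Integrating, first with $b=\Delta$, shows that $\|b\|_{z_t}^2/\|b\|_z^2$ differs from $1$ by at most $1.1\kappa\nu$. Consequently
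\[
\|D\Phi_\eta(z_t)-(1-t)D\Phi_\eta(z)\|_z^*\le1.1\kappa\nu^2,
\]
and $\nu(z_t)\le2\beta$. Thus the left side of \eqref{eq:cent} stays below $1/100$. By \eqref{eq:norms}, the matrices $G(x)$ and $\Sigma$ stay within a factor $e^{3\kappa\nu}$ of their initial values.

The segment can therefore leave neither the domain nor the balanced set, and
\[
\nu(z+\Delta)\le2\kappa\nu^2\le\nu/100 .
\]
Repeated steps converge to a critical point $z^*$ of $\Phi_\eta$ with $\|z^*-z\|_z\le2\nu$.

\smallskip
[Increasing $\eta$.] Write $D\Phi_\eta=D\F_0+a+b$, where
\[
a[\Delta]=\eta^{-1}\big(x^TLh+\tr(\Sigma K)\big),\qquad b[\Delta]=\eta c^TLh .
\]
At a balanced point, $\Sigma\preceq2\eta I$. Hence $\|b\|_z^*\le2\kappa$ if $\eta\le1$, and $\|a\|_z^*\le3\kappa\sqrt n$ if $\eta\ge1$. At a central point, \eqref{eq:sc} also gives $\|a+b\|_z^*\le\kappa\sqrt n+1$. So both $\|a\|_z^*$ and $\|b\|_z^*$ are at most $5\kappa\sqrt n$.

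After each Newton step, multiply $\eta$ by $1+\alpha$, where $\alpha=\beta/(20\kappa^2\sqrt n)$. This changes the gradient by at most $\beta/2$ in the dual norm. It changes the Hessian by a relative amount at most $2\alpha\kappa^2$, and $\Sigma/\eta$ by at most $2\alpha$. The point is therefore central for the new value of $\eta$.

\smallskip
[Initial point.] Take $z=(0,\sigma^2I)$ and $\eta=\sigma^2\le1$. Every coefficient of $Y$ contains a factor $\sigma$. Crude bounds on Gaussian moments of order at most $d+2$ give
\[
\|V\|\le\sigma\Gamma',\qquad\|A\|+\|B\|\le\sigma\Gamma'r,\qquad\mbox{where }\Gamma'=\Gamma(0)(2nd)^{O(d)} .
\]
Choose $\sigma=\beta/(3\kappa\Gamma')$. Then $\tr W\le1$ and $|\psi'(0)|\le2\sigma\Gamma'r$. In particular, $\|R\|\le2\sigma\Gamma'$, so $z$ is balanced. Moreover $D\Phi_\eta(z)[\Delta]=\psi'(0)+\sigma^3c^Th$, so $z$ is central.

\smallskip
[Termination.] Let $z=(x,\Sigma)$ be $\eta$-central with $\eta\ge1$, and let $z^*=(x^*,\Sigma^*)$ be the nearby critical point. Then $\Sigma^*=\Sigma_{1/\eta}(x^*)$ and $\nabla F_{1/\eta}(x^*)=-\eta c$. By \eqref{eq:env}, \eqref{eq:sc} and the bound on $a$,
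\[
(DF_{1/\eta}[e])^2\le16\kappa^2n\,D^2F_{1/\eta}[e,e]\qquad\mbox{on }\intr X .
\]
Integrating this inequality along a segment gives $DF_{1/\eta}(x^*)[x'-x^*]\le16\kappa^2n$ for every $x'\in X$. Also $\eta|c^T(x-x^*)|\le10\kappa\sqrt n\,\beta$. Therefore $c^Tx-c^Tx'\le17\kappa^2n/\eta$. Reaching $\eta=17\kappa^2n/\varepsilon$ takes $O(\alpha^{-1}\log(\eta/\sigma^2))$ steps, which proves (i).

\smallskip
For (ii), run the same procedure with $c=0$ and with $x$ held fixed. Only directions with $h=0$ occur, and the estimates above remain valid. By Lemma \ref{lem:size}(ii), $\|\Sigma\|\le\ell^{O(1)}$ at balanced points. Hence, once $\eta$ has reached a suitable value $\sqrt n\,\ell^{O(1)}$, the term $\tr\Sigma/(2\eta)$ can be deleted after a Newton step without losing centrality. Further steps converge quadratically to $\Sigma_0(x)$, and \eqref{eq:norms} converts the error into a relative error in $\Sigma$.
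\end{proof}

\section{Robust Problems \& Affine Parameterizations}

We return to $(P)$, with the convexity and sign assumptions stated in the introduction.

\begin{definition}[{\bf Spectral uncertainty set}]
A set $\V\subset\R^q$ is spectral of order $s$ if it is given, for some $U_1,\ldots,U_q\in S^s$, as
\[
\V=\{(\tr U_1Q,\ldots,\tr U_qQ):Q\succeq0,\ \tr Q=1\}.
\]
Equivalently, $\max_{v\in\V}v^Tz=\lambda_{\max}(\sum_rz_rU_r)$ for all $z\in\R^q$.
\end{definition}

\begin{theorem}[{\bf Robust convex polynomial programs}]\label{thm:robust}
In $(P)$, let $f$ and $g_i^{(0)},\ldots,g_i^{(t_i)}$ be convex polynomials of degree at most $d$, and let the other $g_i^{(r)}$ be affine. Let $\V_i\subset\R_+^{t_i}\times\R^{q_i-t_i}$ be spectral of order $s_i$, with matrices $U_{ir}$. Put $s=\sum_is_i$ and
\[
G(x)=\bigoplus_{i=1}^m\Big(-g_i^{(0)}(x)I_{s_i}-\sum_{r=1}^{q_i}g_i^{(r)}(x)U_{ir}\Big).
\]
Suppose that the robust feasible set $X$ is bounded and that the robust Slater condition holds.
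\begin{enumerate}
\item[{\rm(i)}] The function of Theorem \ref{thm:barrier} is a self-concordant barrier for $X$ with parameter $n(d\log(4ns))^{O(1)}$.
\item[{\rm(ii)}] Suppose that, after translation and scaling, $0$ is a robust Slater point and $X$ lies in the ball of radius $\frac12$. Suppose also that $f(0)=0$ and that the absolute values of the coefficients of $f$ sum to at most $\frac14$. Then, for $0<\varepsilon\le\frac12$, a robustly feasible $\varepsilon$-optimal point can be found in
\[
\sqrt n\,(d\log(4ns))^{O(1)}\log(\Gamma(0)/\varepsilon)
\]
Newton steps, each of cost polynomial in $s$ and $\binom{n+d}{d}$ once $G$ has been formed.
\end{enumerate}
\end{theorem}

\begin{proof}
The $i$-th robust constraint holds exactly when the $i$-th block of $G$ is positive semidefinite. As the sets $\V_i$ are compact, $G\succ0$ at a robust Slater point. The sign condition on $\V_i$ means that $U_{ir}\succeq0$ for $r\le t_i$. Thus $G$ has the form \eqref{eq:sep}, and (i) follows from Theorem \ref{thm:barrier}.

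For (ii), add a variable $x_{n+1}$ and the scalar blocks $\frac14+x_{n+1}-f(x)$ and $\frac14-x_{n+1}$. The enlarged set lies in the unit ball, the origin is strictly feasible, and $\Gamma(0)$ increases by at most $9$. Apply Theorem \ref{thm:newton}(i) to the objective $x_{n+1}$.
\end{proof}

\subsection{Polytopic data uncertainty}

\begin{corollary}[{\bf Polytopes and finite scenario sets}]
Under the other assumptions of Theorem \ref{thm:robust}, its conclusions hold when each $\V_i$ is the convex hull of $s_i$ listed points. They also hold for any bounded, strictly feasible system of $s$ convex polynomial inequalities of degree at most $d$.
\end{corollary}

\begin{proof}
For the first statement, let $U_{ir}$ be the diagonal matrix of the $r$-th coordinates of the listed points. For the second, take each $\V_i$ to be a single point.
\end{proof}

The second statement covers finite uncertainty sets with arbitrary dependence on the uncertain parameter, provided that each scenario gives a convex polynomial.

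\begin{example}[{\bf The factor $n$ is necessary}]{\rm
Require $v^Tx\le1$ for all $v$ in the convex hull of $\pm e_1,\ldots,\pm e_n$. Here $s=2n$, and the robust feasible set is the cube $[-1,1]^n$. Every self-concordant barrier for the cube has parameter at least $n$ \cite[Proposition 2.3.6]{NN}. Thus, for fixed $d$, the parameter bounds in Theorems \ref{thm:barrier} and \ref{thm:robust} can be improved only by logarithmic factors.}
\end{example}

\subsection{Ellipsoidal data uncertainty}

\begin{corollary}[{\bf Ellipsoids}]\label{cor:ell}
Under the other assumptions of Theorem \ref{thm:robust}, its conclusions hold with $s_i=k_i+1$ when
\[
\V_i=\{\bar v_i+E_iw:w\in\R^{k_i},\ |w|\le1\}\subset\R_+^{t_i}\times\R^{q_i-t_i}.
\]
\end{corollary}

\begin{proof}
Let $E_{ir}$ be the $r$-th row of $E_i$, and put
\[
U_{ir}=\begin{pmatrix}\bar v_i^{(r)}&E_{ir}\\E_{ir}^T&\bar v_i^{(r)}I_{k_i}\end{pmatrix}.
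\]
Then $\lambda_{\max}(\sum_rz_rU_{ir})=\bar v_i^Tz+|E_i^Tz|$, which is the support function of $\V_i$.
\end{proof}

\begin{example}[{\bf A problem with an inexact SOS relaxation}]{\rm
Let $f$ be a convex form that is not a sum of squares; such forms exist by \cite{Bl}. Minimize $f$ subject to $v^Tx\le1$ for all $|v|\le1$. By \cite[Example 3.1]{JLV}, the SDP relaxation of that paper is not exact for this problem. Corollary \ref{cor:ell} applies to it with $s=n+1$.}
\end{example}

\begin{remark}[{\bf Scope of the results}]\label{rem:scope}{\rm
The restricted ellipsoid of \cite{GI,JLV} leads to the constraint
\[
g_i^{(0)}(x)+|y_i|+\big|\big(g_i^{(r)}(x)\big)_{r>t_i}\big|\le0,\qquad y_i^{(r)}\ge g_i^{(r)}(x),\ r=1,\ldots,t_i .
\]
This system has the form \eqref{eq:sep} in the variables $(x,y)$, since a sum of two norms is the largest eigenvalue of a Kronecker sum. Our theorems then apply with $n$ replaced by $n+\sum_it_i$. For a polytope given by equations and inequalities, our cost per step is polynomial in the number of vertices, which may be exponential in the size of that description. Throughout, convexity of the data is assumed rather than tested. We make no claim about bit complexity or about the best total running time.}
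\end{remark}

\section{Conclusion}

Bounded, strictly feasible convex polynomial programs have a computable self-concordant barrier whose parameter is nearly linear in the dimension, polynomial in the degree and polylogarithmic in the number of constraints. The same holds for their robust counterparts under spectral uncertainty sets that keep the coefficients of the nonlinear terms nonnegative. SOS-convexity plays no role in the construction.

We have not optimized the exponents of $d$ and of the logarithms. We also do not know whether Theorem \ref{thm:barrier} has an analogue for all matrix-concave polynomials, or whether the extra variables needed for restricted ellipsoids can be avoided.

\end{document}
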